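# A short convergence proof for an inexact viscosity method for monotone inclusions and strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of a 2016 paper, on a viscosity method for common solutions of a monotone inclusion and a fixed point problem in a Hilbert space, is revisited. As printed, with errors that merely tend to zero, the theorem is false. It is proved here for summable errors, which the original proof uses, and more generally under an error condition that cannot be weakened. The mapping $S$ may be a strict pseudocontraction, or a quasi-strict pseudocontraction with $I-S$ demiclosed at zero. The remaining hypotheses are those of the original or weaker. The proof rests on one recursive inequality and one weakly convergent subsequence.

## 1. Introduction and Preliminaries

The quasi-variational inclusion problem asks for a zero of the sum of two monotone operators. It contains variational inequalities and composite convex minimization as special cases. Moudafi's viscosity method [10] approximates a solution in norm by mixing a vanishing multiple of a contraction into each step. In [1] the method is applied to an inclusion coupled with a fixed point problem. This note gives a short, self-contained proof of the main theorem of [1], after a necessary correction of its statement.

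In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto a closed convex set $K$. The arrows $\to$ and $\rightharpoonup$ indicate norm and weak convergence.

A mapping $f:C\to C$ is *$\alpha$-contractive* if it is Lipschitz with constant $\alpha\in(0,1)$. For $\kappa\in[0,1)$, a mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction* if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\qquad\forall x,y\in C.\tag{1.1}$$
It is a *$\kappa$-quasi-strict pseudocontraction* if its fixed point set $F(S)$ is nonempty and (1.1) holds for $x\in C$ and $y\in F(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup q$ and $x_n-Sx_n\to0$ imply $Sq=q$.

A mapping $A:C\to H$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\xi\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
The letter $A$ always denotes such a mapping, and $B$ a maximal monotone operator on $H$ with $\operatorname{Dom}(B)\subset C$. By Minty's theorem, $J_\lambda=(I+\lambda B)^{-1}$ is a single-valued mapping from $H$ into $\operatorname{Dom}(B)$ for every $\lambda>0$.

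The problem is to approximate a point of $\mathcal F=F(S)\cap(A+B)^{-1}(0)$. The method of [1] is
$$\begin{cases}x_1\in C,\qquad \|z_n-J_{\lambda_n}(x_n-\lambda_nAx_n)\|\le e_n,\\ y_n=\alpha_{n,1}z_n+\alpha_{n,2}f(x_n)+\alpha_{n,3}x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big).\end{cases}\tag{1.2}$$
The last line presupposes $y_n\in C$, which is automatic if $z_n\in C$.

Two points in [1, Theorem 2.1] need attention.

- The statement assumes only $e_n\to0$, while its proof uses $\sum e_n<\infty$. The weaker assumption is insufficient. Theorem 2.1 below admits summable errors and, in fact, every error sequence for which the assertion can hold in general (Remark 2.2).
- The statement calls $S$ quasi-strict without defining the term, while its proof uses (1.1) for all $x,y$ and the demiclosedness of $I-S$. We cover strict pseudocontractions, and also quasi-strict ones with $I-S$ demiclosed at zero. Without demiclosedness the assertion fails (Remark 2.3).

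The proof in [1] compares consecutive iterates and resolvents to obtain $x_{n+1}-x_n\to0$. It then shows, one at a time, that several residuals vanish, and it ends with Xu's lemma on real sequences [12]. May [9] follows a similar plan for a related method. The shorter standard route uses Maingé's lemma [8], which selects indices at which the distance to the solution increases, together with Xu's lemma. This two-case argument is packaged in lemmas of Saejung and Yotkaew [11] and of He and Yang [6]. See [2, 3] for general theorems of this kind, and [4] for a recent finite-dimensional variant.

The closest precedent for our argument, cited from memory, is a device in work of Y. Yao and coauthors, for example [13]. There the residual is divided by the viscosity parameter and kept inside the forcing term of the recursion. One proves that this term has a finite upper limit, studies a subsequence attaining it, and applies Xu's lemma.

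We keep the residual in the same way, but only ask at which indices the forcing term exceeds a fixed threshold. The inequality defining these indices itself makes all residuals vanish along them, and this shows that there are finitely many. Thus no comparison of consecutive iterates, case distinction or finiteness argument is needed. What remains of Xu's lemma is the fact that $\prod(1-\theta_n)=0$ when $\theta_n\in[0,1)$ and $\sum\theta_n=\infty$. The errors are removed by subtracting their accumulated effect. A similar shift occurs in [9, Lemma 2.6], and a similar weighted error sum in [5, Proposition A.2].

Besides Minty's theorem, the main proof uses only Banach's contraction principle, the projection theorem, basic properties of weak convergence, and the formulas
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{1.3}$$
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{1.4}$$
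The next three lemmas are known; for the second, compare [7]. Their proofs are included so that the whole argument is visible.

**Lemma 1.1.** *Let $G:C\to H$ be $\eta$-inverse-strongly monotone. If $x_n\rightharpoonup q$ in $C$ and $Gx_n\to g$, then $Gq=g$. In particular, $I-S$ is demiclosed at zero for every strict pseudocontraction $S$.*

*Proof.* We have $\eta\|Gx_n-Gq\|^2\le\langle Gx_n-Gq,x_n-q\rangle\to\langle g-Gq,0\rangle=0$. For the last assertion, expanding the left side of (1.1) shows that $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone. ∎

**Lemma 1.2.** *Let $p\in(A+B)^{-1}(0)$, $x\in C$ and $\lambda>0$. Put $u=J_\lambda(x-\lambda Ax)$ and $w=(x-u)/\lambda-Ax$, so that $w\in Bu$. Then*
$$\|u-p\|^2+\lambda^2\|w+Ap\|^2+\lambda(2\xi-\lambda)\|Ax-Ap\|^2\le\|x-p\|^2.$$

*Proof.* Take squared norms in
$$(u-p)+\lambda(w+Ap)=(x-p)-\lambda(Ax-Ap).$$
On the left, $\langle u-p,w+Ap\rangle\ge0$ because $-Ap\in Bp$. On the right, $\langle x-p,Ax-Ap\rangle\ge\xi\|Ax-Ap\|^2$. ∎

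**Lemma 1.3.** *Let $S$ be a $\kappa$-quasi-strict pseudocontraction, let $f$ be $\alpha$-contractive, and suppose $\mathcal F\neq\emptyset$. Then exactly one $\bar x\in\mathcal F$ satisfies*
$$\langle f(\bar x)-\bar x,\bar x-x\rangle\ge0,\qquad\forall x\in\mathcal F.\tag{1.5}$$

*Proof.* A point $q\in C$ is fixed by $S$ if and only if
$$\|Sx-q\|^2-\|x-q\|^2\le\kappa\|x-Sx\|^2,\qquad\forall x\in C;$$
for the "if" part take $x=q$. The left side is continuous and affine in $q$, so $F(S)$ is closed and convex. By the definition of the resolvent, $(A+B)^{-1}(0)$ is the fixed point set of $J_\xi(I-\xi A)$. This mapping is $0$-quasi-strict by Lemma 1.2, so that set is closed and convex as well. Hence (1.5) says that $\bar x=P_{\mathcal F}f(\bar x)$, and $P_{\mathcal F}f$ is a contraction of $\mathcal F$. ∎

## 2. Main results

**Theorem 2.1.** *Let $A:C\to H$ be $\xi$-inverse-strongly monotone, $B$ maximal monotone with $\operatorname{Dom}(B)\subset C$, and $f:C\to C$ $\alpha$-contractive. Let $S:C\to C$ be a $\kappa$-strict pseudocontraction or, more generally, a $\kappa$-quasi-strict pseudocontraction with $I-S$ demiclosed at zero. Suppose that $\mathcal F\ne\emptyset$ and that $\{x_n\}$ is generated by (1.2), where*

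(a) *$\alpha_{n,i}\ge0$, $\ \alpha_{n,1}+\alpha_{n,2}+\alpha_{n,3}=1$, $\ \inf_n\alpha_{n,1}>0$, $\ \alpha_{n,2}\to0$ and $\sum\alpha_{n,2}=\infty$;*

(b) *$0<a\le\beta_n\le b<1$, $\ \kappa\le\gamma_n\le c<1$ and $0<\underline\lambda\le\lambda_n\le\overline\lambda<2\xi$;*

(c) *$E_n\to0$, where the accumulated errors $E_n$ are defined by*
$$E_1=0,\qquad E_{n+1}=(1-\theta_n)E_n+e_n,\qquad\theta_n=(1-\alpha)(1-\beta_n)\alpha_{n,2}.$$

*Then $\{x_n\}$ converges strongly to the solution $\bar x\in\mathcal F$ of (1.5). Condition (c) holds in particular if $\sum e_n<\infty$.*

*Proof.* By (a) and (b), $\theta_n\in[0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. Hence $\prod_{j\ge N}(1-\theta_j)=0$ for every $N$. If $\sum e_n<\infty$, dominated convergence gives $E_{n+1}=\sum_{k\le n}e_k\prod_{k<j\le n}(1-\theta_j)\to0$, which is the last assertion.

Now assume (c), so that $e_n\le E_{n+1}\to0$. By Lemma 1.1, $I-S$ is demiclosed at zero under either hypothesis on $S$. Put
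$$p=\bar x,\qquad v=f(p)-p,\qquad d_n=\|x_n-p\|,\qquad s_n=\gamma_ny_n+(1-\gamma_n)Sy_n.$$
Let $u_n$ and $w_n\in Bu_n$ be the points of Lemma 1.2 for $x=x_n$ and $\lambda=\lambda_n$. Then
$$\|u_n-p\|^2\le d_n^2-r_n,\qquad r_n:=\lambda_n^2\|w_n+Ap\|^2+\lambda_n(2\xi-\lambda_n)\|Ax_n-Ap\|^2\ge0.\tag{2.1}$$
From (1.3), and (1.1) for the pair $y_n,p$, we get
$$\|s_n-p\|^2\le\|y_n-p\|^2-(1-\gamma_n)(\gamma_n-\kappa)\|y_n-Sy_n\|^2\le\|y_n-p\|^2.\tag{2.2}$$
We also have
$$y_n-p=\big[\alpha_{n,1}(z_n-p)+\alpha_{n,2}(f(x_n)-f(p))+\alpha_{n,3}(x_n-p)\big]+\alpha_{n,2}v.\tag{2.3}$$

First, we derive the recursive inequality. Since $\|z_n-p\|\le d_n+e_n$, relations (2.2) and (2.3) give
$$d_{n+1}\le\beta_nd_n+(1-\beta_n)\|y_n-p\|\le(1-\theta_n)d_n+\theta_n\frac{\|v\|}{1-\alpha}+e_n.$$
By induction, $d_n\le\max\{d_1,\|v\|/(1-\alpha)\}+E_n$. Thus $\{x_n\}$, $\{f(x_n)\}$ and $\{y_n\}$ are bounded. With $M=\sup_n(2d_n+e_n)$, (2.1) yields $\|z_n-p\|^2\le d_n^2-r_n+Me_n$. Apply (1.4) to (2.3), and the convexity of $\|\cdot\|^2$ to the bracket. As $\alpha^2\le\alpha$, we obtain
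$$\|y_n-p\|^2\le\big(1-(1-\alpha)\alpha_{n,2}\big)d_n^2-\alpha_{n,1}r_n+Me_n+2\alpha_{n,2}\langle v,y_n-p\rangle.$$
Since $x_{n+1}=\beta_nx_n+(1-\beta_n)s_n$, it follows from (1.3) and (2.2) that
$$d_{n+1}^2\le(1-\theta_n)d_n^2+Me_n+\theta_n\sigma_n-R_n,\tag{2.4}$$
where
$$\sigma_n=\frac{2\langle v,y_n-p\rangle}{1-\alpha},\qquad R_n=(1-\beta_n)\big(\alpha_{n,1}r_n+\beta_n\|x_n-s_n\|^2\big).$$

Next, we fix $\varepsilon>0$ and show that
$$\theta_n\sigma_n-R_n\le\varepsilon\theta_n\quad\text{for all large }n.\tag{2.5}$$
Otherwise there is a subsequence along which
$$0\le R_n<\theta_n(\sigma_n-\varepsilon)\qquad\text{and}\qquad y_n\rightharpoonup q\in C.$$
Until the contradiction is reached, $n$ runs through this subsequence. The displayed inequality forces $\sigma_n>\varepsilon$. It also forces $R_n\to0$, because $\theta_n\to0$ and $\{\sigma_n\}$ is bounded. By (a) and (b), this means
$$w_n\to-Ap,\qquad Ax_n\to Ap,\qquad x_n-s_n\to0.$$
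Consequently,
$$\begin{aligned}x_n-u_n&=\lambda_n(w_n+Ax_n)\to0,\\ y_n-x_n&=\alpha_{n,1}(z_n-x_n)+\alpha_{n,2}(f(x_n)-x_n)\to0,\\ y_n-Sy_n&=(y_n-s_n)/(1-\gamma_n)\to0.\end{aligned}$$
In particular $x_n\rightharpoonup q$ and $u_n\rightharpoonup q$. Demiclosedness gives $Sq=q$, and Lemma 1.1 gives $Aq=Ap$. For every $(u,w)$ in the graph of $B$,
$$0\le\langle u_n-u,w_n-w\rangle\to\langle q-u,-Aq-w\rangle,$$
so $-Aq\in Bq$ by maximality. Hence $q\in\mathcal F$, and (1.5) gives $\lim\sigma_n=2\langle v,q-p\rangle/(1-\alpha)\le0$. This contradicts $\sigma_n>\varepsilon$ and proves (2.5).

Finally, put $h_n=d_n^2-ME_n-\varepsilon$. By (2.4) and (2.5), there is an $N$ such that $h_{n+1}\le(1-\theta_n)h_n$ for $n\ge N$. Therefore
$$h_{n+1}\le h_N\prod_{j=N}^n(1-\theta_j)\to0.$$
Since $E_n\to0$, we get $\limsup d_n^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to\bar x$. ∎

In [1] the weights $\alpha_{n,1}$ are positive and tend to $1$, so the control conditions there imply (a) and (b). The further assumptions $\alpha_{n,3}\to0$, $|\gamma_{n+1}-\gamma_n|\to0$ and $|\lambda_{n+1}-\lambda_n|\to0$ of [1] were not used. The next two remarks show that the two departures from the printed statement are forced.

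**Remark 2.2.** *Condition (c) cannot be weakened.* Take any parameters satisfying (a) and (b), and any $e_n\ge0$. Let $H=C=\mathbb R$, $A=B=0$, $S=I$, $f(x)=\alpha x$, $x_1=0$ and $z_n=x_n+e_n$. Then $\bar x=0$, and (1.2) reads
$$x_{n+1}=(1-\theta_n)x_n+(1-\beta_n)\alpha_{n,1}e_n.$$
By induction, $x_n\ge(1-b)(\inf_k\alpha_{k,1})E_n$. So $x_n\to\bar x$ implies (c).

In particular, choose $\alpha_{n,2}=\alpha_{n,3}=1/(n+2)$, $\beta_n=\gamma_n=1/2$, $\kappa=0$, $\lambda_n=\xi=1$ and $e_n=\theta_n$. Every printed hypothesis of [1, Theorem 2.1] holds. However, $E_n=1-\prod_{j<n}(1-\theta_j)\to1$, so $x_n\not\to\bar x$.

**Remark 2.3.** *For quasi-strict $S$, demiclosedness cannot be omitted.* Let $H=C=\mathbb R$, $A=B=0$, $f\equiv2$, $e_n=0$ and $x_1=2$. Put $Sx=1$ for $x>1$ and $Sx=0$ for $x\le1$. Then $F(S)=\{0\}$ and $|Sx|\le|x|$, so $S$ is $0$-quasi-strict and $\bar x=0$. For any parameters satisfying (a) and (b), $x_n>1$ implies $y_n>1$ and then $x_{n+1}>1$. Hence $x_n\not\to\bar x$.

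The other results of [1] follow, with the same corrections.

**Corollary 2.4.** *Let $A,B,f,S$ be as in Theorem 2.1, with $\mathcal F\neq\emptyset$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and take $y_n=(1-\alpha_n)z_n+\alpha_nf(x_n)$ in (1.2). If (b) and (c) hold with $\alpha_{n,2}=\alpha_n$, then $\{x_n\}$ converges strongly to the solution of (1.5).*

*Proof.* This is the case $\alpha_{n,3}=0$ of Theorem 2.1. ∎

**Corollary 2.5.** *Let $A,B,f,\alpha_n,\beta_n,\lambda_n,e_n$ be as in Corollary 2.4, with $(A+B)^{-1}(0)\ne\emptyset$. Suppose that $\{x_n\}\subset C$ satisfies*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big((1-\alpha_n)z_n+\alpha_nf(x_n)\big),$$
*with $z_n$ as in (1.2). Then $\{x_n\}$ converges strongly to the solution of (1.5) for $\mathcal F=(A+B)^{-1}(0)$.*

*Proof.* Take $S=I$ and $\gamma_n=\kappa=0$. The proof of Theorem 2.1 does not then need $y_n\in C$, since $s_n=y_n$ and $q$ lies in $C$ as a weak limit of the $x_n$. ∎

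We close with the variational inequality, whose solution set is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

**Theorem 2.6.** *Let $A,f,S$ be as in Theorem 2.1 and assume (a)–(c). Let $\{x_n\}$ be generated by (1.2) with $P_C$ in place of $J_{\lambda_n}$. If $\mathcal F=F(S)\cap VI(C,A)$ is nonempty, then $\{x_n\}$ converges strongly to the solution of (1.5) for this $\mathcal F$.*

*Proof.* Let $B$ be the normal cone operator of $C$. That is, $Bx=\{w:\langle w,y-x\rangle\le0\ \forall y\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. As the subdifferential of the indicator function of $C$, it is maximal monotone. The projection theorem gives $J_\lambda=P_C$, and $(A+B)^{-1}(0)=VI(C,A)$ by definition. Theorem 2.1 applies. ∎
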